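# STRATEGYPROOF TRUST IS WORTH ONE EXTRA VOTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server that never sees labels can learn whom to trust from the agreement among its agents' votes. But an agent who wants the collective decisions to match her own predictions can then misreport to gain trust. We ask how much can still be learned by a rule that gives no agent a reason to misreport. Hide $k$ infallible agents among $n$, with the rest guessing. Without incentive constraints, two suffice for vanishing error. We prove that every strategyproof rule, even a randomised one that sees all rounds in advance, needs $k=\Omega(\sqrt n)$ to beat chance by a constant, just as an unweighted vote does. For online rules with two labels we determine what learning is worth. When $1\ll k\ll\sqrt n$, the best strategyproof rule has asymptotically twice the advantage of majority over chance, and an explicit rule, Coalition Trust, attains this factor. Finally, if agents may care slightly more about some rounds than others, majority's advantage is optimal up to a constant factor on every electorate of independent binary voters.

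## 1 INTRODUCTION

Anonymous (2026) casts output-only vertical federated learning as a sequence of elections without ground truth. That paper shows that stationary rules incur linear regret, and proposes Trust-Based Perpetual Voting (TBPV), which raises the weight of agents who agree with past outcomes. It also gives each agent an individual loss: the number of rounds in which the outcome differs from her prediction. Agents are assumed to report sincerely, although the server's weights now depend on their reports.

We ask whether *any* rule can learn whom to trust when agents minimise that loss strategically. The answer is that learning remains possible, but it changes only a constant. Strategyproof rules need the same order of experts as plurality (Theorem 3.2). An online rule can at most double an expert's contribution (Theorem 4.1), and doubling is achievable (Theorem 4.3). With unequal stakes, a constant-factor limit holds for all accuracy profiles (Theorem 5.1).

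**Related Work:** With sincere voters, reliabilities can be estimated without labels (Dawid & Skene, 1979; Li & Yu, 2014), whereas majority has a $\sqrt n$ threshold (Berend & Paroush, 1998). With labels, incentive-compatible no-regret learning is possible for experts who seek weight (Freeman et al., 2020). Without labels, Della Penna & Reid (2012) give an impossibility based on coordination on a shared uninformative signal; our electorates have no such signal.

The closest structural result is due to Barberà et al. (1991): deterministic onto rules that are strategyproof for all additive preferences decide binary issues separately. That conclusion fails for the loss considered here. For this loss, Lackner et al. (2023) show that every Thiele and OWA rule except the utilitarian one is manipulable, and Elkind et al. (2024) study welfare objectives. Borodin & Lueger (2026) prove a myopic form of strategyproofness for weighted approval rules, and note that fully strategyproof temporal rules have not been characterised. Meir et al. (2012) use the same loss in classification, but aim at the agents' welfare. To our knowledge, no earlier work bounds the accuracy of all strategyproof rules in this setting, or gives one that learns enough to beat majority.

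## 2 SETUP

**Ballots and Rules:** There are $n$ agents, $K\ge2$ labels and $T$ rounds. Agent $v$ casts a label $x_v^t$ in round $t$. Write $x_v$ for her sequence and $x$ for the whole table. A *rule* $f$ selects label $c$ in round $t$ with probability $f^t(c\mid x)$. It is *online* if $f^t$ depends only on rounds $1,\dots,t$.

**Incentives:** The *satisfaction* of a label sequence $z$ is
$$\mathrm{sat}(z;x)=\frac1T\sum_t f^t(z^t\mid x).$$
For an agent with sincere predictions $z$, this is one minus her expected individual loss per round.

**Definition 2.1** (Strategyproofness). A rule is *$\varepsilon$-strategyproof* if
$$\mathrm{sat}\big(x_v;(x_v',x_{-v})\big)\le \mathrm{sat}(x_v;x)+\varepsilon\qquad\text{for all }x,\ v,\ x_v',$$
and *strategyproof* if this holds with $\varepsilon=0$. It is *strategyproof with stakes $R\ge1$* if, for all $\sigma^1,\dots,\sigma^T\in[1,R]$, the report $x_v'=x_v$ maximises $\sum_t\sigma^tf^t(x_v^t\mid x_v',x_{-v})$.

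The case $R=1$ is the usual notion in temporal voting. These inequalities hold table by table, so we may average them over any joint law of sincere and reported ballots.

**Measuring Accuracy:** We use the voting model of Anonymous (2026). The true labels $y^t$ are independent and uniform. In each round, independently, an agent of *signal* $\theta\in[0,1]$ votes $y^t$ with probability $\theta$ and otherwise votes uniformly. An *oracle* has signal 1 and a *guesser* has signal 0.

An *electorate* is a list of $n$ signals, assigned to the agents once, in a uniformly random order hidden from the server. The rule may know the list. Its accuracy is $\rho=\mathbb E\,\mathrm{sat}(y;x)$, and its *advantage* is $\rho-1/K$. Write $\mathcal E(k,\eta)$ for the electorate of $k<n$ oracles and a *crowd* of $n-k$ agents of signal $\eta$.

Averaging a rule over permutations of the agents preserves its accuracy, its incentive properties and the property of being online. We therefore take rules to be anonymous, except in Proposition 4.2. Plurality and majority break ties uniformly.

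Let $N_c$ count the votes for $c$ among $m$ guessers, and put
$$b_m=\frac1m\,\mathbb E\max_cN_c-\frac1K .$$
This is one voter's pivotality under equal weights. For $K=2$, Stirling's formula gives $b_m\sim(2\pi m)^{-1/2}$. The next lemma is a form of the standard fact that plurality maximises total agreement (see O'Donnell, 2014). Proofs are deferred to the appendices.

**Lemma 2.2** (Crowd satisfaction). *We have $b_m\le m^{-1/2}$. Suppose $m$ agents have signal $\eta$ and, given the labels, vote independently of all other agents. Under an anonymous rule, each has expected satisfaction at most $1/K+b_m+\eta$.*

## 3 STRATEGYPROOF RULES CANNOT FIND A FEW EXPERTS

### 3.1 Trust Can Be Bought

**Example 3.1.** Run TBPV on two labels with four agents, equal positive initial trust, and the steady-state Kalman update
$$\gamma\leftarrow(1-\kappa)\gamma+\kappa\,\mathbb I(\text{the agent's vote wins}),\qquad 0<\kappa<1.$$
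Agent 4 dissents alone in round 1, and agent 1 dissents alone in round 2. Every later round sets $\{1,2\}$ against $\{3,4\}$.

After round 2, agent 1 trails agents 2 and 3 by $\kappa$, while agent 4 trails them by $\kappa(1-\kappa)$. So $\{3,4\}$ wins every later round. If agent 1 conforms in round 2, that round's outcome is unchanged, but $\{1,2\}$ wins every later round. One lie gains her $T-2$ rounds.

### 3.2 The Square-Root Barrier

Every way of removing such incentives has a cost. Let $\rho^{\rm pl}_m(\eta)$ be the accuracy of plurality among $m$ agents of signal $\eta$.

**Theorem 3.2** (Square-root barrier). *For all $n$, $K$ and $T$, every $\varepsilon$-strategyproof rule, online or not, satisfies on $\mathcal E(k,\eta)$*
$$\rho\le\rho^{\rm pl}_{n-k}(\eta)+(4K-2)\,k\,(b_{n-k+1}+2\eta)+4Kk\varepsilon .$$

It is not enough to observe that a guesser could imitate an oracle. A guesser gains nothing when the outcome becomes correct, so she has no reason to do so. Our proof introduces *graded* agents, whose signal varies with a hidden difficulty of the round. A crowd member can imitate a graded agent while keeping part of her own vote, which forces graded agents to have little influence. A graded agent benefits from correct outcomes and can imitate an oracle, which limits what each oracle adds.

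**Corollary 3.3** (Linear regret despite history). *Fix $K$, and let $2\le k=o(\sqrt n)$ and $\eta=o(n^{-1/2})$. On $\mathcal E(k,\eta)$, some online label-free rule makes $O(\log n)$ mistakes in expectation, for every $T$. Every strategyproof rule makes at least $(1-1/K-o(1))T$, uniformly in $T$.*

The best fixed weighting follows an oracle, so these mistake counts are also linear pool regrets. The label-free impossibility of Anonymous (2026, Remark A.1) uses indistinguishable instances and an agent worse than chance. Here all agents may be better than chance and the experts are easy to identify, so the obstacle lies in the incentives alone.

The order $\sqrt n$ is tight. By Hoeffding's inequality, plurality, which is strategyproof, has accuracy tending to 1 when $k/\sqrt n\to\infty$.

## 4 THE VALUE OF TRUST IN ONLINE VOTING

From now on the labels are $\pm1$. We describe a rule by its mean outcome $\phi^t(x)=2f^t(+1\mid x)-1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

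### 4.1 At Most One Extra Vote

**Theorem 4.1** (Doubling bound). *Every online rule that is strategyproof with stakes $R$ satisfies, on $\mathcal E(k,0)$,*
$$\rho\le\frac12+\Big(1+\frac1R\Big)\sum_{j=0}^{k-1}b_{n-j}.$$
*If $n\to\infty$ and $k/\sqrt n\to c<\infty$, then for any sequence of horizons and such rules,*
$$\limsup\rho\le\Phi\big((1+1/R)\,c\big).$$

Majority has limiting accuracy $\Phi(c)$. Thus no online strategyproof rule does asymptotically better with $k$ experts than majority does with $2k$. The reason is that a vote acts once on the present outcome and once, through the history, on later outcomes. If the second effect were worth more than the first, an agent would give up the present to obtain it.

### 4.2 Why the Rule Randomises

Call an online rule *neutral* if reversing all votes of the current round reverses its outcome.

**Proposition 4.2** (Deterministic rules do not learn). *Suppose a deterministic neutral online rule is strategyproof when stopped at any horizon $t\le T$. Then on every electorate it is at most as accurate as majority.*

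### 4.3 Coalition Trust

A lie is cheap in a lopsided round, so our rule awards trust mainly in close rounds. It also attaches trust to coalitions, and counts only the best coalition on each side. This prevents one vote from acting through many other agents' scores at once. The general idea of outweighing a small indirect gain by a direct penalty comes from Nissim et al. (2012).

Fix an integer $M\ge1$, a width $W\ge5M$ and a gain $\kappa\in(0,1]$. Put $\delta=M/W$ and $\alpha=(1-5\delta)/R$. Write
$$S^t=\sum_vx_v^t,\qquad S_I^t=\sum_{v\in I}x_v^t,\qquad \omega^t=e^{-|S^t|/W}.$$
The rule has three parts.

- **Trust:** each coalition $I$ of at most $M$ agents, including the empty one, starts at $\gamma_I^1=0$ and is updated by
$$\gamma_I^{t+1}=(1-\kappa\omega^t)\gamma_I^t+\kappa\omega^t|S_I^t|.$$
- **Bonus:** $B_\pm^t$ is the maximum of $\gamma_I^t-2\sqrt{|I|}$ over coalitions whose members all vote $\pm1$ in round $t$. Put $B^t=B_+^t-B_-^t$.
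- **Outcome:** follow the majority with probability $1-\omega^t$, and otherwise toss a $\pm1$ coin with mean $\alpha B^t/W$.

Since $0\le B^t_\pm\le M$, the coin is well defined. With $\psi(s)=\operatorname{sgn}(s)(1-e^{-|s|/W})$, the mean outcome is
$$\phi^t=\psi(S^t)+\frac{\alpha\,\omega^t}{W}B^t. \tag{1}$$

**Theorem 4.3** (Coalition Trust). *(i) Coalition Trust is strategyproof with stakes $R$ at every horizon.*

*(ii) Let $k\to\infty$ with $k\le M=o(W)$ and $W=o(\sqrt n)$, and take $\kappa=T^{-1/2}$. On $\mathcal E(k,0)$,*
$$\liminf_{T\to\infty}\rho\ \ge\ \frac12+\Big(1+\frac1R-o(1)\Big)\frac{k}{\sqrt{2\pi n}} .$$

**Corollary 4.4** (Exact value of trust). *Let $k\to\infty$ with $k=o(\sqrt n)$, and let $\rho^{\rm maj}$ be majority's accuracy on $\mathcal E(k,0)$. Then*
$$\sup\ \frac{\rho-\frac12}{\rho^{\rm maj}-\frac12}\ \longrightarrow\ 1+\frac1R,$$
*where the supremum is over all horizons and all online rules that are strategyproof with stakes $R$.*

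Majority is the best stationary rule when the order of the agents is hidden (Lemma A.1), so the whole gain comes from learning. The factor is 2 for equal stakes. It falls to 1 as $R\to\infty$, in line with the theorem of Barberà et al. (1991). For offline rules with equal stakes, Theorems 3.2 and 4.3 place it between 2 and 6.

## 5 ARBITRARY ELECTORATES

With equal stakes, one vote's effects on other rounds may be large and cancel each other. Any fixed uncertainty about the stakes prevents this, and yields a bound for every accuracy profile.

**Theorem 5.1** (Majority is optimal up to a constant). *Let $K=2$ and $R>1$. For every electorate and horizon, every rule that is strategyproof with stakes $R$, online or not, satisfies*
$$\rho-\frac12\ \le\ 27\,\frac{R+1}{R-1}\Big(\rho^{\rm maj}-\frac12\Big).$$

Corollary 3.3 shows that no such bound holds without incentive constraints.

## 6 CONCLUSION

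A strategyproof server cannot exploit a small group of experts, however long it observes them (Theorem 3.2). It can still learn: an expert's history is worth one additional vote in the online binary setting (Corollary 4.4).

These results concern dominant-strategy incentives, and Bayesian incentive compatibility may allow more. Coalition Trust keeps a score for every small coalition, so it establishes the optimal factor without being computationally efficient. We do not know whether $\Phi(2c)$ is attained for fixed $c>0$, what the exact offline factor is, or whether some constant-factor bound holds for all electorates at $R=1$.

## A PRELIMINARY LEMMAS

*Proof of Lemma 2.2.* First, $\mathbb E\max_c(N_c-m/K)\le(\sum_c\operatorname{Var}N_c)^{1/2}\le\sqrt m$.

Generate the $m$ agents' votes by drawing uniform votes and replacing each by the truth with probability $\eta$. In any round, the number who agree with the outcome is at most $\max_cN_c$ plus the number of replacements. This bound has expectation $m(1/K+b_m+\eta)$. By anonymity and exchangeability, the $m$ agents have equal expected satisfaction. □

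For two labels we use the notation
$$\mu=2\rho-1=\frac1T\sum_t\mathbb E[y^t\phi^t],\qquad u_v=\frac1T\sum_t\mathbb E[x_v^t\phi^t],\qquad \Theta=\sum_v\theta_v .$$
An agent with stakes $\sigma$ maximises $\sum_t\sigma^tx_v^t\phi^t$.

**Lemma A.1** (Majority). *Let $K=2$. On every electorate, majority is optimal among rules that see only the current round, and $\mu^{\rm maj}\ge0.42\min\{1,\Theta/\sqrt n\}$.*

*Proof.* By continuity assume all signals are below 1. Given the truth, the probability of a particular profile with $j$ correct votes is proportional to the average, over $j$-element sets $J$, of $\prod_{v\in J}\frac{1+\theta_v}{1-\theta_v}$. Every factor is at least 1, so this average is nondecreasing in $j$. Hence majority selects a most probable label.

Suppose $\Theta\le\sqrt n$ and put $\tau=n^{-1/2}$. Comparison with the rule $\phi^t=\sin(\tau S^t)$ gives
$$\mu^{\rm maj}\ge\operatorname{Im}\prod_v(\cos\tau+i\theta_v\sin\tau).$$
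The product has modulus at least $(1-\frac1{2n})^n\ge\frac12$. Its argument $\sum_v\arctan(\theta_v\tan\tau)$ is at least $\Theta\tau$ by concavity, and at most $\Theta\tan\tau\le\tan1<\pi/2$. So $\mu^{\rm maj}\ge\frac12\sin(\Theta\tau)\ge0.42\,\Theta\tau$.

If $\Theta>\sqrt n$, scale the signals down until $\Theta=\sqrt n$. This cannot increase majority's accuracy. □

## B PROOFS FOR THE SQUARE-ROOT BARRIER

### B.1 Graded Agents

Put $m=n-k$ and $\beta=b_{m+1}+2\eta+\varepsilon$. Let $\mathbf u$ be the uniform probability vector on labels, and $e_c$ the point mass at $c$.

Give each round an independent $s^t$, uniform on $[0,1]$. Given $(y,s)$, all votes are independent, and a *graded* agent's vote in round $t$ has law
$$P^t=s^te_{y^t}+(1-s^t)\mathbf u .$$
For $0\le j\le k$, let $H_j$ consist of $j$ oracles, $k-j$ graded agents and the crowd. Define
$$\Psi_j=\frac1T\sum_t\mathbb E_{H_j}\Big[s^t\Big(f^t(y^t\mid x)-\frac1K\Big)\Big].$$
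Under $H_k$ the pair $(x,y)$ is independent of $s$, so
$$\Psi_k=\tfrac12(\rho-1/K). \tag{2}$$

Fix a graded agent $v$ in $H_j$. Let $F_v^t(c,c')$ be the value of $f^t(c\mid x)$ when the single entry $x_v^t$ is replaced by $c'$. The matrix $F_v^t$ does not depend on $x_v^t$, and each of its columns sums to 1. For a matrix $\Gamma^t$ that is a function of $(y^t,s^t)$, write
$$\langle\Gamma\rangle_v=\frac1T\sum_t\mathbb E_{H_j}\sum_{c,c'}\Gamma^t(c,c')F_v^t(c,c').$$

**Lemma B.1** (Imitation). *If $\Gamma^t$ has zero row and column sums and $\mathbf u(P^t)^{\top}+\Gamma^t$ is entrywise nonnegative, then $\langle\Gamma\rangle_v\le\beta$.*

*Proof.* The matrix $\mathbf u(P^t)^\top+\Gamma^t$ is a joint law with marginals $\mathbf u$ and $P^t$. Given $(y,s)$, draw $(U^t,x_v^t)$ from it, independently of other rounds and agents. Then $x$ has law $H_j$, and $U$ is uniform and independent of $(y,s,x_{-v})$.

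Given $(y,s)$, the pair $(U^t,x_v^t)$ is independent of $F_v^t$. Since the columns of $F_v^t$ sum to 1,
$$\mathbb E\,\mathrm{sat}(U;x)=\langle\mathbf uP^\top+\Gamma\rangle_v=1/K+\langle\Gamma\rangle_v .$$

Obtain $z$ from $U$ by replacing each entry with $y^t$ independently with probability $\eta$. The table $(z,x_{-v})$ has $m+1$ agents of signal $\eta$. Regard $z$ as sincere and $x_v$ as a misreport. By $\varepsilon$-strategyproofness and Lemma 2.2,
$$\mathbb E\,\mathrm{sat}(U;x)-\eta\le\mathbb E\,\mathrm{sat}(z;x)\le\mathbb E\,\mathrm{sat}\big(z;(z,x_{-v})\big)+\varepsilon\le\frac1K+b_{m+1}+\eta+\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 3.2

**Replacing a graded agent by an oracle.** Let $v$ be graded in $H_j$, and put $C^t=\operatorname{diag}(P^t)-P^t(P^t)^\top$. This matrix has zero row and column sums, and $C^t(c,c')\ge-P^t(c')$. Lemma B.1 therefore applies to $C/K$, giving $\langle C\rangle_v\le K\beta$.

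If $v$ reports sincerely, her expected satisfaction is
$$\langle\operatorname{diag}P\rangle_v=\langle PP^\top\rangle_v+\langle C\rangle_v=1/K+\Psi_j+\langle C\rangle_v .$$
If she reports $y$, the table has law $H_{j+1}$ and is independent of her sincere votes given $(y,s)$. Her expected satisfaction is then $1/K+\Psi_{j+1}$. Hence
$$\Psi_{j+1}\le\Psi_j+K\beta+\varepsilon. \tag{3}$$

**The electorate without oracles.** Under $H_0$, let
$$g_t(s)=\mathbb E[f^t(y^t\mid x)\mid s^t=s]-1/K,$$
a polynomial in $s$. When $s^t=0$, only the crowd's votes in round $t$ carry information about $y^t$. A label's likelihood is nondecreasing in its number of crowd votes, so plurality is optimal and $g_t(0)\le\rho^{\rm pl}_m(\eta)-1/K$.

Put $D^t=(e_{y^t}-\mathbf u)(e_{y^t}-\mathbf u)^\top$. Differentiate the law of each graded vote in round $t$, as in the Margulis–Russo formula:
$$\begin{aligned}
g_t'(s)&=\sum_{v\text{ graded}}\mathbb E\Big[\sum_{c'}(e_{y^t}-\mathbf u)(c')\,F_v^t(y^t,c')\Bigm|s^t=s\Big]\\
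&=\sum_{v\text{ graded}}\mathbb E\Big[\sum_{c,c'}D^t(c,c')F_v^t(c,c')\Bigm|s^t=s\Big].
\end{aligned}$$
The second equality holds because the columns of $F_v^t$ sum to 1 and the entries of $e_{y^t}-\mathbf u$ sum to 0.

The matrix $D^t$ has zero row and column sums and entries at least $-(K-1)/K^2$. The entries of $\mathbf u(P^t)^\top$ are at least $(1-s^t)/K^2$. Since $(1-s^2)/2\le1-s$, Lemma B.1 applies to
$$\Gamma^t=\frac{1-(s^t)^2}{2(K-1)}D^t .$$
Integration by parts gives $\int_0^1sg_t(s)\,ds=\frac12g_t(0)+\int_0^1\frac{1-s^2}2g_t'(s)\,ds$. Averaging over $t$,
$$\Psi_0\le\tfrac12\big(\rho^{\rm pl}_m(\eta)-1/K\big)+k(K-1)\beta. \tag{4}$$

**Combining.** Equations (2)–(4) give $\rho\le\rho_m^{\rm pl}(\eta)+(4K-2)k\beta+2k\varepsilon$, which is the stated bound. □

### B.3 Proof of Corollary 3.3

Given the truth, a vote of signal $\eta$ has $\chi^2$-divergence $(K-1)\eta^2$ from uniform, and so at most that much Kullback–Leibler divergence. Pinsker's inequality gives $\rho_m^{\rm pl}(\eta)\le1/K+\eta\sqrt{Km/2}$. Theorem 3.2 now yields $\rho\le1/K+o(1)$.

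For the unconstrained rule, follow a member of any pair that has never disagreed. A pair of oracles always qualifies. For $\eta\le\frac12$, any other pair agrees in a given round with probability at most $\frac34$. The expected number of mistakes is therefore at most $\sum_{t\ge1}\min\{1,n^2(3/4)^{t-1}\}=O(\log n)$. □

## C PROOFS FOR ONLINE RULES

### C.1 Proof of Theorem 4.1

Put $\lambda=1+1/R$. Let $\rho_j=(1+\mu_j)/2$ be the rule's accuracy on $\mathcal E(j,0)$. Then $\rho_0=\frac12$. Also $\rho_{j+1}\ge\rho_j$, because an oracle could report random guesses.

**Adding one oracle.** Fix a guesser $v$ in $\mathcal E(j,0)$, with votes $U^t$. Let $x^{[t]}$ be the table in which she votes $U^1,\dots,U^t,y^{t+1},\dots,y^T$. Thus she is an oracle in $x^{[0]}$ and a guesser in $x^{[T]}$.

Because the rule is online, there are functions $A^t,d^t$ of $U^1,\dots,U^{t-1}$ and the other agents' votes such that
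$$\phi^t(x^{[t]})=\phi^t(x^{[T]})=A^t+d^tU^t,\qquad \phi^t(x^{[t-1]})=A^t+d^ty^t .$$
The vote $U^t$ is independent of $(A^t,d^t,y^t)$. In particular, $u_v=\frac1T\sum_t\mathbb E\,d^t$ on $\mathcal E(j,0)$.

Let $G_t^r=y^r\big(\phi^r(x^{[t-1]})-\phi^r(x^{[t]})\big)$. Then $G_t^r=0$ for $r<t$, and $G_t^t=d^t(1-U^ty^t)$.

Regard $v$'s sequence in $x^{[t]}$ as sincere, with stakes 1 through round $t$ and $R$ afterwards. Reporting as in $x^{[t-1]}$ costs her $U^td^t(U^t-y^t)=G_t^t$ in round $t$. It gains her $R\sum_{r>t}G_t^r$ later. Strategyproofness gives $\sum_rG_t^r\le\lambda G_t^t$. Taking expectations and telescoping over $t$,
$$\mu_{j+1}-\mu_j\le\lambda u_v. \tag{5}$$
Lemma 2.2 gives $u_v\le2b_{n-j}$, which proves the first claim.

**The Gaussian bound.** Put $m=n-j$. Let $Z^t$ be $y^t$ times the sum of the guessers' votes; it is a sum of $m$ independent uniform signs. Let $a^t=f^t(y^t\mid x)\in[0,1]$. By anonymity and $\mathbb EZ^t=0$,
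$$mu_v=\frac2T\sum_t\mathbb E[Z^ta^t].$$
For every real $q$ we have $a^tZ^t/\sqrt m\le(Z^t/\sqrt m+q)_+-qa^t$. The central limit theorem in Wasserstein distance gives
$$\mathbb E(Z^t/\sqrt m+q)_+\le\varphi(q)+q\Phi(q)+\zeta_m,$$
where $\zeta_m\to0$ does not depend on $q$. If $\rho_j<1$, choose $q=\Phi^{-1}(\rho_j)$. Then (5) gives
$$\rho_{j+1}\le\rho_j+\frac{\lambda}{\sqrt m}\Big(\varphi\big(\Phi^{-1}(\rho_j)\big)+\zeta_m\Big). \tag{6}$$

Fix $\xi>0$ and put $q_j=(1+\xi)\lambda j/\sqrt n$. For $j\le k$ these numbers lie in a bounded interval $[0,Q]$. For large $n$, the right side of (6) is increasing in $\rho_j\in[\frac12,\Phi(Q)]$, since its derivative is $1-\lambda\Phi^{-1}(\rho_j)/\sqrt m$. Moreover,
$$\Phi(q_{j+1})-\Phi(q_j)=(1+\xi+o(1))\,\lambda\varphi(q_j)/\sqrt n$$
uniformly in $j<k$. As $\varphi(q_j)\ge\varphi(Q)>0$, this eventually exceeds $\lambda(\varphi(q_j)+\zeta_m)/\sqrt m$. Induction gives $\rho_j\le\Phi(q_j)$ for all $j\le k$. Let $n\to\infty$ and then $\xi\to0$. □

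### C.2 Proof of Proposition 4.2

Suppose an agent votes for the loser in round $t$, and switch that vote to the winner. Strategyproofness at horizon $t$ shows that the outcome of round $t$ is unchanged.

Apply strategyproofness in both directions at each later horizon. Her cumulative satisfaction after round $t$ must be the same on the two tables. With two labels, all later outcomes therefore coincide.

By repeating this switch we can make every past round unanimous without changing any outcome. So each outcome is a function of the current votes and the past outcomes.

The law of a round's votes is invariant under reversal. By neutrality, each outcome is uniform given the earlier rounds and the hidden order. Past outcomes are therefore independent of the order and of the current round, and act only as independent randomness. Lemma A.1 completes the proof. □

### C.3 Proof of Theorem 4.3

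**Incentives.** Change one vote $x_v^t$ from $-1$ to $+1$ in an arbitrary table, and let $\Delta^r$ be the resulting change in $\phi^r$. Let $\bar\omega$ be the larger of the two values of $\omega^t$. Those values differ by at most $2\bar\omega/W$.

In round $t$, the sum $S^t$ rises by 2. On the interval it crosses, $\psi'\ge\bar\omega e^{-2/W}/W\ge\bar\omega(1-2\delta)/W$. The bonus $B^t$ does not decrease and $|B^t|\le M$, so $\omega^tB^t$ falls by at most $2\delta\bar\omega$. By (1) and $\alpha\le1$,
$$\Delta^t\ge\frac{2\bar\omega}W(1-3\delta). \tag{7}$$

The quantity $|S_I^t|$ changes by at most 2, and only if $v\in I$. Both $|S_I^t|$ and $\gamma_I^t$ lie in $[0,M]$. Hence $\gamma_I^{t+1}$ changes by at most $2\kappa\bar\omega\,(\mathbb I(v\in I)+\delta)$. By round $r>t$ this change has been multiplied by
$$\Pi^r=\prod_{t<r'<r}(1-\kappa\omega^{r'}).$$

Only one of the maxima $B_+^r$ and $B_-^r$ ranges over coalitions containing $v$. So $B^r$ changes by at most $2\kappa\bar\omega(1+2\delta)\Pi^r$. The sum $\sum_{r>t}\kappa\omega^r\Pi^r$ telescopes to at most 1. Consequently
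$$R\sum_{r>t}|\Delta^r|\le\frac{2\bar\omega}W(1-5\delta)(1+2\delta)\le\Delta^t, \tag{8}$$
where the last step uses (7).

Now take any misreport and correct its last false vote, in round $t$ say. Earlier rounds are unaffected. The agent gains at least $\Delta^t$ in round $t$, and by (8) loses at most that much afterwards. Repeating the correction proves (i).

**Convergence of trust.** On $\mathcal E(k,0)$, fix the order of the agents. Put $w=\mathbb E\,\omega^t>0$, $\gamma_I^*=\mathbb E[\omega^t|S_I^t|]/w$ and $h_I^t=\gamma_I^t-\gamma_I^*$. Given the past, $h_I^{t+1}-h_I^t$ has mean $-\kappa wh_I^t$ and absolute value at most $\kappa M$. Thus
$$\mathbb E(h_I^{t+1})^2\le(1-2\kappa w)\,\mathbb E(h_I^t)^2+\kappa^2M^2 .$$
Summing with $\kappa=T^{-1/2}$ gives $\frac1T\sum_t\mathbb E(h_I^t)^2\le M^2/(w\sqrt T)$. There are finitely many coalitions, so $\frac1T\sum_t\mathbb E\max_I|h_I^t|\to0$ as $T\to\infty$.

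**The limiting bonus.** The coalition of all oracles has $\gamma_I^*=k$ and always votes correctly. Any coalition voting incorrectly consists of guessers. For such a coalition, $S_I^t$ is independent of $S^t-S_I^t$, and $\omega^t$ is within a factor $e^{\delta}$ of $e^{-|S^t-S_I^t|/W}$. Hence $\gamma_I^*\le e^{2\delta}\,\mathbb E|S_I^t|\le2\sqrt{|I|}$. It follows that
$$y^tB^t\ge k-2\sqrt k-2\max_I|h_I^t| .$$
Let $Z$ be a sum of $n-k$ independent uniform signs. Since $\omega^t/W=\psi'(S^t)$, equation (1) gives
$$\liminf_{T\to\infty}\mu\ge\mathbb E\,\psi(k+Z)+\alpha(k-2\sqrt k)\,\mathbb E\,\psi'(k+Z). \tag{9}$$

**Asymptotics.** Choose $L$ with $W=o(L)$ and $L=o(\sqrt n)$. By Stirling's formula, every value of $Z$ has probability at most $(1+o(1))\sqrt{2/(\pi n)}$. Asymptotic equality holds uniformly over values of the right parity with $|z|\le k+L$.

For $a\in[0,k]$, the sum of $\psi'(a+z)$ over $z$ of that parity tends to $\frac12\int\psi'=1$, because $W\to\infty$. Terms with $|a+z|>L$ contribute $o(1)$. Therefore, uniformly in $a\in[0,k]$,
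$$\mathbb E\,\psi'(a+Z)=(1+o(1))\sqrt{2/(\pi n)} .$$
Finally, $\mathbb E\,\psi(k+Z)=\int_0^k\mathbb E\,\psi'(a+Z)\,da$ and $\alpha\to1/R$. Substitution in (9) proves (ii). □

*Proof of Corollary 4.4.* Majority has $\mu^{\rm maj}=\Pr(-k<Z\le k)$. This interval contains exactly $k$ integers of the right parity, so $\rho^{\rm maj}-\frac12\sim k/\sqrt{2\pi n}$. Apply Theorem 4.1, and Theorem 4.3 with $M=k$ and $W=(k\sqrt n)^{1/2}$. □

## D PROOF OF THEOREM 5.1

Put $\Lambda=(R+1)/(R-1)$. Since the rule is anonymous, we may fix the order of the agents.

**The effect of one vote.** Change $x_v^t$ from $-1$ to $+1$, and let $\Delta^r$ be the change in $\phi^r$. Following the usual monotonicity argument (Rochet, 1987), we apply strategyproofness in both directions. For stake vectors $\sigma,\tilde\sigma$ equal to 1 in round $t$,
$$\Delta^t+\sum_{r\ne t}\sigma^rx_v^r\Delta^r\ge0,\qquad \Delta^t-\sum_{r\ne t}\tilde\sigma^rx_v^r\Delta^r\ge0 .$$
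Choose $(\sigma^r,\tilde\sigma^r)=(1,R)$ when $x_v^r\Delta^r>0$, and $(R,1)$ otherwise. Adding gives $(R-1)\sum_{r\ne t}|\Delta^r|\le2\Delta^t$. Hence
$$\sum_r|\Delta^r|\le\Lambda\Delta^t. \tag{10}$$

For any agent $w$, including $v$, the sum $\sum_rx_w^r\phi^r$ thus changes by at most $2+2(\Lambda-1)=2\Lambda$. Changing one signal by $h$ can be coupled to change $|h|T/2$ votes in expectation. So each $u_w$ is $\Lambda$-Lipschitz in the signal vector for the $\ell_1$ norm.

**A guesser's satisfaction.** Consider signals with total at most $\Theta$ and with $\theta_v=0$. Exchange the signals of $v$ and $w$. Anonymity and the Lipschitz bound give $u_v\le u_w+2\Lambda\theta_w$. Also $\sum_wu_w\le\mathbb E|S^t|\le\sqrt n+\Theta$. Averaging over $w$,
$$u_v\le\nu:=\frac1{\sqrt n}+\frac{3\Lambda\Theta}n. \tag{11}$$

**Raising one signal.** Keep the other signals fixed and give $v$ signal $s$. Write $\phi^t=A^t+d^tx_v^t$, where $A^t$ and $d^t$ do not depend on $x_v^t$. Let $a(s)$ and $d(s)$ be the time averages of $\mathbb E[y^tA^t]$ and $\mathbb E\,d^t$. Then
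$$\mu(s)=a(s)+s\,d(s),\qquad u_v(s)=s\,a(s)+d(s).$$
Differentiating the law of each of $v$'s votes, and using (10) with $\Delta^t=2d^t$, gives $\mu'(s)\le\Lambda d(s)$.

A guesser can imitate signal $s$ by replacing each vote with the truth with probability $s$. The mean product of her sincere vote and the outcome is then $(1-s)d(s)$. By strategyproofness and (11), $d(s)\le2\nu$ for $s\le\frac12$. In that range, $\mu(s)\le\mu(0)+2\Lambda\nu s$.

Now let $s>\frac12$. An oracle can imitate signal $s$, so $\mu(s)\le\mu(1)$. An agent of signal $\frac12$ can report the truth, so $\frac12\mu(1)\le u_v(\frac12)$. Therefore
$$\mu(s)\le a(\tfrac12)+2d(\tfrac12)=\mu(\tfrac12)+\tfrac32d(\tfrac12)\le\mu(0)+(\Lambda+3)\nu .$$
In both ranges, $\mu(s)\le\mu(0)+8\Lambda\nu s$.

**Combining.** Start with $n$ guessers, for whom $\mu=0$, and raise the signals to their values one at a time. With $z=\Lambda\Theta/\sqrt n$, we obtain
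$$\mu\le8\Lambda\nu\Theta=8z(1+3z).$$
If $z\le\frac1{11}$, this is at most $11z$. Otherwise $\mu\le1\le11z$. Since also $\mu\le1$, we have $\mu\le11\Lambda\min\{1,\Theta/\sqrt n\}$. Lemma A.1 now gives $\mu\le27\Lambda\,\mu^{\rm maj}$. □
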